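# Agnostic active learning from positive and unlabeled examples: the attainable guarantees and their label complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

In active PU learning, a query is answered only if the example is positive, and then only with an unknown probability $\omega$. Without realizability, neither $\omega$ nor the class prior $\pi$ is identifiable, and the best-in-class error $\nu$ cannot be reached. We determine what can be reached, and at what cost. Whenever $\nu<\pi$, an error guarantee $\nu+\pi\psi(\nu/\pi)+\varepsilon$, with $\psi$ mildly regular, is attainable if and only if $\psi$ satisfies one explicit inequality. In particular, the optimal approximation ratio is exactly $(5+4\sqrt2)/7$. Every attainable guarantee is met with $O(d\nu^2/(\omega\varepsilon^2))$ queries plus a lower-order term, by a learner that knows none of $\omega,\pi,\nu$. If $\psi$ is relaxed by an arbitrarily small fixed factor, we determine the leading term of its label complexity up to constants.

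## 1 Introduction

Many sources of labels can confirm that an example is positive but can never confirm that it is negative. A click shows interest, while the absence of a click shows little. Learning from positive and unlabeled data (PU learning) is the study of classification from such sources.

Mansouri, Zilles and Ben-David (2026) began the theory of *active* PU learning. Here the learner chooses which examples to submit to an expert, who recognizes each positive example with probability $\omega$. They bound the label complexity when the labeling rule belongs to the hypothesis class, and they leave the agnostic case open.

The agnostic case has an obstacle that ordinary active learning does not have. A response rate of $10\%$ may come from a purely positive region with $\omega=0.1$, or from a mostly negative region with $\omega=1$. No number of queries tells these apart. We must therefore first find out which guarantees are possible, and then ask how many queries they need.

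We answer both questions. Let $\nu$ be the best error in a class of VC dimension $d$, and let $\pi$ be the probability of a positive label. We assume $\nu+\varepsilon\le\pi$, which says that the class does better than always predicting "negative". Consider guarantees of the form

$$\operatorname{err}(\hat f)\le \nu+\pi\,\psi(\nu/\pi)+\varepsilon, \tag{1}$$

where $\psi$ is nondecreasing and mildly regular. Theorem 4.3 shows that (1) is attainable if and only if, for all $0\le x<y\le1$,

$$(1+2x-y)\,\psi(x)+(1-x)\,\psi(y)+2\sqrt{(1+x)(1-y)\,\psi(x)\psi(y)}\ \ge\ 2x(y-x). \tag{$\star$}$$

For example, each of the bounds

$$\frac{5+4\sqrt2}{7}\,\nu+\varepsilon\qquad\text{and}\qquad \nu+\frac{\nu^2}{4(\pi-\nu)}+\varepsilon$$

is attainable, and neither constant can be improved.

Our main result, Theorem 5.5, shows that whenever (1) is attainable with unlimited data, it is attainable with

$$O\!\left(\frac{\nu^2}{\varepsilon^2}\cdot\frac{d+\ln(1/\delta)}{\omega}\right)+\tilde O\!\left(\frac d\omega\,\min\Big\{\mathfrak s,\ \theta\big(1+\tfrac\nu\varepsilon\big),\ \tfrac1\varepsilon\Big\}\right)$$

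queries and a pool of polynomial size. Here $\mathfrak s$ is the star number and $\theta$ is the disagreement coefficient. Neither appears in the leading term, and no term grows as $\pi\to0$. If $\psi$ is relaxed to $(1+\gamma)\psi$ for a fixed $\gamma>0$, the factor $\nu^2/\varepsilon^2$ improves to $\max_{\mu\le\nu}\mu^2/(\varepsilon+\pi\psi(\mu/\pi))^2$. Theorem 5.6 gives a matching lower bound for every $\psi$.

### 1.1 Related Work

The realizable bound of Mansouri et al. (2026) is $\tilde O(d\theta^2/\omega+d\theta/(\pi^2\omega))$. We know of no earlier label complexity bound for agnostic active PU learning.

Passive PU learning usually assumes that $\pi$ is known (du Plessis et al., 2015), or adds a condition that makes it identifiable (Elkan and Noto, 2008; Blanchard et al., 2010; Scott, 2015). The balanced error can be optimized without either (Menon et al., 2015), but it is a different objective.

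The closest work is by Mansouri and Ben-David (2025). For passive agnostic learning with unknown $\pi$, they obtain the ratio $\max(\pi,1-\pi)/\min(\pi,1-\pi)$ and show that it is tight over unrestricted instances. That ratio is smaller than ours for nearly balanced classes, but it equals $99$ at $\pi=0.01$. Once instances with $\nu+\varepsilon>\pi$ are excluded, ours is below $1.523$ for every $\pi$.

In ordinary agnostic active learning, Hanneke (2025) obtained the optimal leading term $d\nu^2/\varepsilon^2$. His idea is to isolate a region of mass $O(\nu)$ that carries the variance, and our Algorithm 2 is a variant of it. The new difficulty is that errors cannot be estimated from PU feedback, so the region must be valid for all plausible $\omega$ at once.

We borrow three further ideas. Bounding $\omega$ by the largest response rate on a set follows Blanchard et al. (2010). Randomizing to hedge against an unidentified parameter is familiar from Manski (2007). The construction in Theorem 5.6 adapts those of Kääriäinen (2006) and Beygelzimer et al. (2009).

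## 2 Preliminaries

### 2.1 Active Learning

Let $(X,Y)$ be a random example in $\mathcal X\times\{0,1\}$, and let $\mathcal D$ be the distribution of $X$. We identify a classifier with the set on which it predicts $1$, and write $\oplus$ for symmetric difference. Put $\operatorname{err}(f)=\Pr[f(X)\ne Y]$. A *mixture* is a distribution over classifiers, and its error is the average error.

The class $\mathcal H$ has VC dimension $d\ge1$, and we make the usual measurability assumptions. Define

$$\pi=\Pr[Y=1],\qquad \nu=\inf_{h\in\mathcal H}\operatorname{err}(h),\qquad \kappa=\nu/\pi .$$

**Definition 2.1** (Hanneke, 2007). Let $\operatorname{DIS}(V)$ be the set of points on which some two members of $V$ disagree, and let $\mathcal B(h,r)=\{h'\in\mathcal H:\mathcal D(h\oplus h')\le r\}$. The *disagreement coefficient* $\theta$ is the least number $\ge1$ such that $\mathcal D(\operatorname{DIS}(\mathcal B(h,r)))\le\theta r$ for all $h\in\mathcal H$ and $r>0$.

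**Definition 2.2** (Hanneke and Yang, 2015). The *star number* $\mathfrak s$ is the largest $n$ for which there are points $x_1,\dots,x_n$ and $h_0,\dots,h_n\in\mathcal H$ with $h_i(x_j)\neq h_0(x_j)$ exactly when $i=j$.

Both quantities may be infinite.

### 2.2 Uniform Convergence

**Theorem 2.3** (Li et al., 2001; this form is in Har-Peled and Sharir, 2011). *Let $\mathcal A$ have VC dimension at most $d$, and let $p,t\in(0,\frac12]$. Let $\hat P$ be the empirical distribution of at least $C(d\ln(1/p)+\ln(1/\delta))/(t^2p)$ independent draws from $P$, where $C$ is an absolute constant. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies $|\hat P(A)-P(A)|\le t\max\{P(A),p\}$.*

## 3 Setup

An *instance* consists of a distribution of $(X,Y)$ and a rate $\omega\in(0,1]$. The learner sees a pool of independent examples with hidden labels. Each example also has a hidden independent coin of bias $\omega$, tossed once. A query returns $1$ if the label is positive and the coin shows heads. Otherwise there is no response. Labels given by a function $\ell$, as in Mansouri et al. (2026), are a special case.

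The feedback depends on the instance only through $\mathcal D$ and the measure $G(A)=\omega\Pr[X\in A,\,Y=1]$. We have

$$G\le\omega\mathcal D,\qquad G(\mathcal X)=\omega\pi,\qquad \operatorname{err}(f)=\pi+\mathcal D(f)-2G(f)/\omega. \tag{2}$$

**Assumption 3.1.** $\mathcal D$ has no atoms, and $\nu+\varepsilon\le\pi$.

Some condition like the second is necessary. Take $\mathcal H=\{\varnothing,\mathcal X\}$ and a constant response rate $q\ll1$. This is consistent both with $Y\equiv1$ and with $\pi=\nu=q$, so no bounded ratio is possible.

**Definition 3.2.** A *profile* is a nondecreasing Lipschitz function $\psi:[0,1]\to[0,\infty)$ such that $\psi(x)/x^L$ is nonincreasing on $(0,1]$ for some $L\ge1$. A profile is *admissible* if it satisfies $(\star)$.

Constants in $O(\cdot)$ depend only on $\psi$. At $x=y/2$, the left side of $(\star)$ is at most $4\psi(y)$. Hence every admissible profile satisfies

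$$\psi(y)\ge y^2/8. \tag{3}$$

**Remark 3.3.** Our learners output a mixture of two classifiers, and our lower bounds hold for arbitrary mixtures. On a standard Borel space the output can be made deterministic. Use unlabeled data to partition $\mathcal X$ into cells of mass at most $\varepsilon^2/\ln(2/\delta)$, and choose between the two classifiers independently on each cell. By Hoeffding's inequality, the error changes by at most $\varepsilon$ with probability at least $1-\delta$.

## 4 Analysis with Unlimited Data

In this section we characterize the attainable guarantees. There are three steps. (i) Among mixtures with a given mass under $\mathcal D$, the one with the largest mass under $G$ is best for every $\omega$, so the learner's choice is one-dimensional. (ii) Each candidate value of $\omega$ accepts an interval of choices, so it is enough to satisfy two candidates at a time. (iii) For two candidates, the worst case is a pair of nested hypotheses, and $(\star)$ is the condition for handling that pair.

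For $0\le x<y<1$ and $0\le\tau<1$, define

$$R_1(\tau)=1-x-\frac{1-y}{1-\tau},\qquad R_2(\tau)=x-y+\tau(1+x).$$

**Lemma 4.1.** *Let $0<x<y<1$. Then $(\star)$ holds at $(x,y)$ if and only if*

$$\frac{\psi(x)}{R_1(\tau)}+\frac{\psi(y)}{R_2(\tau)}\ge1$$

*for every $\tau\in[0,1)$ at which $R_1$ and $R_2$ are both positive.*

*Proof.* Put $\tau_\pm=(y-x)/(1\mp x)$. Then $R_1=(1-x)(\tau_+-\tau)/(1-\tau)$ and $R_2=(1+x)(\tau-\tau_-)$, so the relevant range is $\tau_-<\tau<\tau_+$. Since $1-\tau=(\tau_+-\tau)+\frac{1-y}{1-x}$, the sum in the statement equals

$$\frac{\psi(x)}{1-x}+\frac{P}{\tau_+-\tau}+\frac{Q}{\tau-\tau_-},\qquad P=\frac{(1-y)\psi(x)}{(1-x)^2},\quad Q=\frac{\psi(y)}{1+x}.$$

We have $\tau_+-\tau_-=2x(y-x)/(1-x^2)$. By Cauchy–Schwarz, the infimum over $\tau$ is therefore

$$\frac{\psi(x)}{1-x}+\frac{(1-x^2)(\sqrt P+\sqrt Q)^2}{2x(y-x)}.$$

Multiply by $2x(y-x)$ and use $2x(y-x)+(1+x)(1-y)=(1-x)(1+2x-y)$. The result is the left side of $(\star)$. ∎

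The next lemma concerns arbitrary numbers, so that we can apply it to estimates of $\mathcal D$ and $G$. Let $K$ be a finite set, let $u,g:K\to[0,\infty)$, and extend $u,g$ linearly to mixtures. Define

$$\bar g=\max_{k}g(k),\qquad \Gamma(z)=\max_k\big(2g(k)-zu(k)\big),\qquad \operatorname{Reg}_z(f)=\Gamma(z)-2g(f)+zu(f).$$

Call $z>0$ *plausible* if $g\le zu$ on $K$ and $\Gamma(z)>0$. For such $z$, put $\hat\kappa(z)=1-\Gamma(z)/\bar g\in[0,1)$.

**Lemma 4.2.** *Let $\psi$ be admissible, and suppose $\max u-\min u\le\beta$. There is a mixture $\hat f$ of two members of $K$ such that, for all plausible $z$ simultaneously,*

$$\operatorname{Reg}_z(\hat f)\le\min\big\{\bar g\,\psi(\hat\kappa(z)),\ 16z\beta\,\hat\kappa(z)\big\}. \tag{4}$$

*Proof.* Let $\phi(s)$ be the largest $g(f)$ over mixtures with $u(f)=s$. This function is concave and piecewise linear, and each value is attained by a mixture of two members. For plausible $z$, the values $s$ whose maximizing mixture satisfies (4) form a nonempty compact interval. Compact intervals that intersect pairwise have a common point. So it suffices to find, for any two plausible values $z_1<z_2$, one mixture satisfying (4) at both.

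Rescale so that $\bar g=z_1=1$, and write $z_2=1+\tau$. Put $x=\hat\kappa(z_1)$ and $y=\hat\kappa(z_2)$. Let $k_i$ attain $\Gamma(z_i)$, with values $g_i,u_i$. Since $g_2\le u_2$,

$$0<1-y=(2g_2-u_2)-\tau u_2\le(1-\tau)(2g_2-u_2).$$

Also $2g_2-u_2>0$. Hence $\tau<1$ and

$$0\le\operatorname{Reg}_{z_1}(k_2)\le R_1(\tau).$$

In particular, $y\ge x+\tau(1-x)\ge\tau$. Next, $u_1=2g_1-(1-x)\le1+x$, so

$$\operatorname{Reg}_{z_2}(k_1)=x-y+\tau u_1\le R_2(\tau)\le2x\tau .$$

These two regrets sum to $\tau(u_1-u_2)$, so each is at most $\tau\beta$.

If $\operatorname{Reg}_{z_2}(k_1)\le\psi(y)$, then $k_1$ satisfies (4) at both values, because $\tau\le y$.

Otherwise (3) gives $\tau^2/8\le\psi(y)<R_2(\tau)\le2x\tau$, so $\tau<16x$. Give weight $\lambda=\psi(y)/R_2(\tau)$ to $k_1$ and weight $1-\lambda$ to $k_2$. The regret at $z_2$ is at most $\psi(y)$. The regret at $z_1$ is at most $(1-\lambda)R_1(\tau)$, which is at most $\psi(x)$ by Lemma 4.1 (or trivially, if $R_1(\tau)=0$). Both regrets are also at most $\tau\beta\le16\beta x\le 16\beta y$. ∎

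**Theorem 4.3.** *Let $\psi$ be a profile.*

*(i) If $\psi$ is admissible, a passive learner attains (1) with probability $1-\delta$ under Assumption 3.1, using $O((d+\ln(1/\delta))/\varepsilon^2)$ positive and unlabeled examples.*

*(ii) If $\psi$ is not admissible, there are $\varepsilon>0$, a two-element class, and two instances satisfying Assumption 3.1 such that every learner violates (1) on one of them with probability at least $1/2$. This holds even if the learner knows $\mathcal D$ and $G$. Moreover, an active learner with any fixed finite query budget violates (1) with probability at least $1/3$ on an instance with deterministic labels.*

*Proof.* (i) Let $P(h)=\Pr[X\in h\mid Y=1]$, and let $a$ be a small constant multiple of $\varepsilon$. By Theorem 2.3, with probability $1-\delta$ the empirical measures $\hat P,\hat{\mathcal D}$ are within $a$ of $P,\mathcal D$ on $\mathcal H$. Apply Lemma 4.2 to the finitely many distinct pairs $g(h)=(\hat P(h)-a)_+$, $u(h)=\hat{\mathcal D}(h)+a$, with $\beta=1$.

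For $z=1/\pi$ we have $g\le P\le z\mathcal D\le zu$, and

$$\pi-\operatorname{err}(h)-6a\le\pi\big(2g(h)-zu(h)\big)\le\pi-\operatorname{err}(h).$$

Thus $\pi\Gamma(z)\ge\pi-\nu-6a>0$, and $z$ is plausible. As $\bar g\le1$, we get $\hat\kappa(z)\le\kappa+6a/\pi$. Therefore

$$\operatorname{err}(\hat f)\le\nu+6a+\pi\psi(\kappa+6a/\pi)\le\nu+\pi\psi(\kappa)+O(a).$$

(ii) By continuity, $(\star)$ fails at some $0<x<y<1$. Lemma 4.1 gives $\tau\in(0,1)$ with $R_1,R_2>0$ and $\psi(x)/R_1+\psi(y)/R_2<1$. Put $q=x+R_1$, so that $1-y=(1-\tau)(1-q)$.

Let $\mathcal D$ be uniform on $[0,1]$, and fix $\pi_1,\omega_1\in(0,\frac12]$. Take disjoint intervals $C$ and $F$ of lengths $(1-q)\pi_1$ and $(q+x)\pi_1$, and let $\mathcal H=\{C,C\cup F\}$.

- In instance 1 the rate is $\omega_1$. A label is positive with probability $1$ on $C$, $q/(q+x)$ on $F$, and $0$ elsewhere.
- In instance 2 the rate is $(1+\tau)\omega_1$, and these probabilities are divided by $1+\tau$. Its prior is $\pi_2=\pi_1/(1+\tau)$.

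The two instances have the same $G$. By (2), the errors are as follows.

| | $\operatorname{err}(C\cup F)$ | $\operatorname{err}(C)$ |
|---|---|---|
| Instance 1 | $x\pi_1$ | $(x+R_1)\pi_1$ |
| Instance 2 | $(y+R_2)\pi_2$ | $y\pi_2$ |

In each instance the better hypothesis is the Bayes classifier. An output that predicts $1$ on a fraction $\lambda$ of $F$ therefore has excess errors at least $(1-\lambda)R_1\pi_1$ and $\lambda R_2\pi_2$. To satisfy (1) in both instances, even with $2\varepsilon$ in place of $\varepsilon$, it needs

$$1-\lambda\le\frac{\psi(x)+2\varepsilon/\pi_1}{R_1},\qquad \lambda\le\frac{\psi(y)+2\varepsilon/\pi_2}{R_2}.$$

For small $\varepsilon$ these conditions are incompatible, and both instances satisfy $\nu+2\varepsilon\le\pi$. The output has the same distribution in both, so it fails in one with probability at least $1/2$.

For deterministic labels, take that instance and split each of $C,F$ into $M$ equal intervals. Give each interval a single label, drawn independently with the prescribed probability. The learner's view is unchanged until it queries two distinct points of one interval. With a finite budget, the probability of this tends to $0$ as $M\to\infty$.

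The labels of unqueried intervals are independent of the output. By Chebyshev's inequality, the output's error, $\nu$ and $\pi$ all change by amounts that tend to $0$ in probability. Averaging over the labelings gives a fixed one with failure probability at least $1/3$. ∎

**Corollary 4.4.**

*(i) The profile $\psi(x)=cx$ is admissible if and only if $1+c\ge(5+4\sqrt2)/7\approx1.5224$.*

*(ii) The profile $\psi(x)=\min\{2x,\ x^2/(4(1-x))\}$ is admissible. Every admissible profile has $\limsup_{x\to0}\psi(x)/x^2\ge1/4$.*

*Proof.* (i) Without its square-root term, $(\star)$ reads $\frac{c}{1+c}\ge\frac{2x(y-x)}{x+y}$. The right side is largest at $y=1$, $x=\sqrt2-1$, where it equals $6-4\sqrt2$. The square-root term vanishes there. So the exact condition is $1+c\ge1/(4\sqrt2-5)=(5+4\sqrt2)/7$.

(ii) This function is a profile with $L=10$. If $y\ge8/9$, then $(1-x)\psi(y)=2y(1-x)\ge2(y-x)$, which gives $(\star)$. Otherwise put $r=(1-x)/(1-y)\ge1$. Four times the left side of $(\star)$ is at least

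$$x^2/r+ry^2+2xy\ \ge\ (x+y)^2\ =\ 8x(y-x)+(y-3x)^2 .$$

For the last statement, suppose $\psi(x)\le cx^2$ near $0$. Taking $y=3x\to0$ in $(\star)$ gives $16c\ge4$. ∎

## 5 Analysis with Few Queries

In this section we attain every admissible profile with few queries. The learner is Algorithm 3, and its analysis is Theorem 5.5.

The learner first finds a lower bound $w$ on $\omega$, which may be too small by a factor of about two. It then builds a classifier $f$ with error $O(\nu+\varepsilon)$. Next it collects, into a region $T$, sets on which $f$ appears to make many mistakes. Because $w\le\omega$, a constant fraction of these mistakes are real, so $\mathcal D(T)=O(\nu+\varepsilon)$. Because the threshold for "many" is low, changing $f$ outside $T$ is useless for every $\omega$ up to nearly $2w$. Accurate estimates are then needed only inside $T$ and for the single set $f\setminus T$. Finally the learner applies Lemma 4.2.

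For now we assume that the learner knows $\mathcal D$ and can query fresh examples drawn conditionally on any set of positive mass. Appendix B replaces this assumption by a pool of polynomial size.

Let $C_0$ be a large constant depending on $\psi$, and let $a$ be the power of two in $(\varepsilon/(2C_0),\,\varepsilon/C_0]$. Let $\mathcal H_0\subseteq\mathcal H$ be a finite $a$-cover under $\mathcal D$. Its best member $h^\circ$ has error $\nu^\circ\le\nu+a$. Every instruction to "estimate" below uses Lemma 5.1 with fresh queries. Outside Algorithm 1 the lemma is applied with $v=w$. Empty regions need no queries.

---

**Algorithm 1: EstRate**

For $v=1,\frac12,\frac14,\dots$:

1. For each $r\in\{1,\frac12,\dots\}$ with $r\ge\varepsilon/2$, estimate $G$ on $\{h\in\mathcal H_0:r/2<\mathcal D(h)\le r\}$ to within $10^{-4}vr$, sampling from the union of these sets.
2. Let $\hat q$ be the largest ratio $\hat G(h)/\mathcal D(h)$ found in step 1.
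3. If $\hat q\ge v/2$, return $w=(1-4\cdot10^{-4})\hat q$.

---

For a classifier $f$ and $z>0$, define

$$M_z(A)=\mathcal D(A\cap f)-G(A\cap f)/z+G(A\setminus f)/z .$$

Thus $M_\omega(A)=\Pr[X\in A,\ Y\ne f(X)]$, and $M_w$ is a proxy for it that the learner can estimate.

---

**Algorithm 2: Isolate$(f,a')$**

Set $c=10^{-3}$, $r_j=(1-c)^j$ and $T=T_0=\varnothing$. For $j=0,1,\dots$, while $r_j>a'$:

1. Let $\mathcal A_j$ consist of the sets $(h\oplus f)\setminus T_j$, $h\in\mathcal H_0$, whose mass lies in $(r_{j+1},r_j]$.
2. Sampling from $\bigcup\mathcal A_j$, estimate $G(A\cap f)$ and $G(A\setminus f)$ to within $cwr_j/2$ for all $A\in\mathcal A_j$. This gives $\hat M(A)$ within $cr_j$ of $M_w(A)$.
3. Flag those $A\in\mathcal A_j$ with $\hat M(A)\ge7cr_j$.
4. While some flagged $A$ has $\mathcal D(A\setminus T)>r_{j+1}$, set $T\leftarrow T\cup A$. Then set $T_{j+1}=T$.

Return $T$ and $K=\{(h\cap T_j)\cup(f\setminus T_j)\}$, where $h$ ranges over $\mathcal H_0$ and $T_j$ over all recorded regions.

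---

**Algorithm 3: Agnostic active PU learning**

Input: $\mathcal H$, $\psi$, $\varepsilon$, $\delta$, and a slack $\gamma\in[0,\frac12]$.

1. Set $w\leftarrow$ EstRate and $f\leftarrow\varnothing$.
2. For $a'=\frac12,\frac14,\dots,a$:
   - Set $(T,K)\leftarrow$ Isolate$(f,a')$.
   - Sampling from $T$, estimate $G(k\cap T)$ to within $10^{-5}w\mathcal D(T)$ for all $k\in K$.
   - Replace $f$ by a $k\in K$ that minimizes $\mathcal D(k\cap T)-2\hat G(k\cap T)/w$.
3. Set $(T,K)\leftarrow$ Isolate$(f,a)$.
4. Test whether $\mathcal D(f)>\max\{a,100\,\mathcal D(T)\}$. If so, sample from $f$ to estimate $G(f)$ to within $0.005\,w\mathcal D(f)$, and test whether $\hat G(f)\ge0.99\,w\mathcal D(f)$. If either test fails, *reset*: set $f\leftarrow\varnothing$ and $(T,K)\leftarrow$ Isolate$(\varnothing,a)$.
5. Set $Z=f\setminus T$ and
$$\beta=\max\{\mathcal D(T),\varepsilon\},\quad \rho=\max\{\mathcal D(f\cup T),\varepsilon\},\quad b=\frac{\beta-\varepsilon}{\rho},\quad \alpha=\frac{\min\{\beta,\ \varepsilon+\gamma\rho\psi(b)\}}{C_0}.$$
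6. Sampling from $T$, estimate $G(k\cap T)$ to within $w\alpha$ for all $k\in K$. Sampling from $Z$, estimate $G(Z)$ to within $w\alpha\mathcal D(Z)/\beta$.
7. Return the mixture $\hat f$ of Lemma 4.2 for $u(k)=\mathcal D(k)$ and
$$g(k)=\big(\hat G(Z)-w\alpha\mathcal D(Z)/\beta\big)_++\big(\hat G(k\cap T)-w\alpha\big)_+ .$$

---

**Lemma 5.1.** *Let $\omega/3\le v\le1$ and $t\in(0,1]$. Let $\mathcal A$ be a family of subsets of $U$ with VC dimension $O(d)$, each of mass at most $r$. Put $m=\max\{2,\mathcal D(U)/r\}$. Then*

$$n=O\!\left(\frac{m\,(d\ln m+\ln(1/\delta))}{t^2v}\right)$$

*queries drawn from $\mathcal D(\cdot\mid U)$ give, with probability $1-\delta$, estimates with $|\hat G(A)-G(A)|\le tvr$ for all $A\in\mathcal A$.*

*Proof.* Let $\hat G(A)$ be $\mathcal D(U)/n$ times the number of responses in $A$. Put $q=\min\{1,3v\}\ge\omega$. A coin of bias $\omega$ is the product of independent coins of biases $q$ and $\omega/q$. Let $N$ count the queries whose first coin shows heads. By the Chernoff bound, $|N/n-q|\le qt/9$ with probability $1-\delta/2$.

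Given the first coins, these $N$ queries are i.i.d. Each gives a response in $A$ with probability $P(A)=G(A)/(q\mathcal D(U))\le r/\mathcal D(U)$. Theorem 2.3 with $p=1/m$ gives $|\hat P(A)-P(A)|\le tr/(9\mathcal D(U))$ for all $A$, with probability $1-\delta/2$. Since $\hat G(A)=\mathcal D(U)(N/n)\hat P(A)$, the total error is at most $2qtr/9+qtr/9\le tvr$. ∎

The minimal-cover argument in the next lemma is standard for the star number (Hanneke and Yang, 2015).

**Lemma 5.2.** *For any sets $f,T$ and any $r>0$, let $U$ be a union of sets $(h\oplus f)\setminus T$, $h\in\mathcal H_0$, each of mass at most $r$. Then*

$$\mathcal D(U)\le\min\{(\mathfrak s+1)r,\ r+\theta(2r+\mathcal D(T))\}.$$

*Proof.* Take a minimal subfamily with union $U$, given by $h_1,\dots,h_n$. Each of its sets contains a point $x_i$ that lies in none of the others. So $h_i(x_j)\ne f(x_j)$ exactly when $i=j$. The points $x_2,\dots,x_n$ then form a star centered at $h_1$, and $n\le\mathfrak s+1$.

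For the second bound, every $h_i$ belongs to $\mathcal B(h_1,2r+\mathcal D(T))$. Hence $U$ is covered by $(h_1\oplus f)\setminus T$ and the disagreement region of this ball. ∎

**Lemma 5.3.** *Suppose Assumption 3.1 holds and all estimates made with $v\ge\omega/3$ are accurate. Then EstRate stops at some $v\ge\omega/3$, and $w\le\omega\le2.003\,w$. If $\kappa\le0.975$, then $\omega\le1.98\,w$.*

The proof is in Appendix A. From now on $w$ is as in Lemma 5.3. Define the weighted error

$$W(h)=\Pr[h(X)=1,Y=0]+(2\omega/w-1)\Pr[h(X)=0,Y=1].$$

Then $\operatorname{err}\le W\le5\operatorname{err}$, and $W(h)$ differs from $\mathcal D(h)-2G(h)/w$ by a constant independent of $h$.

**Lemma 5.4.** *If its estimates are accurate, Isolate$(f,a')$ returns $(T,K)$ with the following properties.*

*(i) $\mathcal D(T)\le1000\operatorname{err}(f)$.*

*(ii) All members of $K$ agree with $f$ outside $T$, and $K$ has VC dimension $O(d)$.*

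*(iii) Some $k\in K$ has $W(k)\le W(h^\circ)+5a'$. If $f=\varnothing$ or $\omega\le1.98\,w$, then also $\operatorname{err}(k)\le\nu^\circ+a'$.*

*Proof.* Put $\lambda=\omega/w\in[1,3]$. The definition of $M_z$ gives

$$\lambda M_\omega(A)=M_w(A)+(\lambda-1)\mathcal D(A\cap f). \tag{5}$$

(i) A set flagged in round $j$ has $M_w(A)\ge6cr_j$, so $M_\omega(A)\ge2cr_j$ by (5). When it is added to $T$, we have $\mathcal D(A\cap T)<cr_j$. Since $M_\omega\le\mathcal D$,

$$M_\omega(A\setminus T)\ge cr_j\ge c\,\mathcal D(A\setminus T).$$

The added pieces are disjoint, so $c\,\mathcal D(T)\le M_\omega(\mathcal X)=\operatorname{err}(f)$.

(ii) The first statement is immediate. The regions $T_j$ are nested, so they have at most $n+1$ traces on $n$ points. By Sauer's lemma, $K$ has at most $(n+1)(en/d)^d$ traces when $n\ge d$. A shattered set therefore has size $O(d)$.

(iii) Let $A_j=(h^\circ\oplus f)\setminus T_j$. Initially $\mathcal D(A_0)\le r_0$. If $\mathcal D(A_j)\le r_j$, then step 4 ensures $\mathcal D(A_{j+1})\le r_{j+1}$, unless $A_j$ belongs to $\mathcal A_j$ and is not flagged. So there is a $j$ for which $A=A_j$ satisfies

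$$\mathcal D(A)\le a'\qquad\text{or}\qquad M_w(A)<8cr_j\le\mathcal D(A)/100 .$$

Let $k=(h^\circ\cap T_j)\cup(f\setminus T_j)$. It differs from $h^\circ$ exactly on $A$, where it agrees with $f$. In the first case both claims follow at once. In the second case we use

$$W(h^\circ)-W(k)=\mathcal D(A)-2M_w(A),\qquad \operatorname{err}(h^\circ)-\operatorname{err}(k)=\mathcal D(A)-2M_\omega(A).$$

The first difference is nonnegative. If $f=\varnothing$, then (5) gives $M_\omega(A)\le\mathcal D(A)/100$. If $\lambda\le1.98$, it gives $\lambda M_\omega(A)\le(\lambda-0.99)\mathcal D(A)\le\lambda\mathcal D(A)/2$. In both situations the second difference is nonnegative too. ∎

To state the main theorem, define

$$\Lambda_\gamma=\max_{0\le\mu\le\nu}\left(\frac{\mu}{\varepsilon+\gamma\pi\psi(\mu/\pi)}\right)^2,\qquad \sigma=2+\min\Big\{\mathfrak s,\ \theta\big(1+\tfrac\nu\varepsilon\big),\ \tfrac1\varepsilon\Big\}.$$

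Note that $\Lambda_0=\nu^2/\varepsilon^2$.

**Theorem 5.5.** *Let $\psi$ be admissible, $\varepsilon,\delta\in(0,1)$ and $\gamma\in[0,\frac12]$. Suppose that $\mathcal D$ has no atoms and $\nu+\varepsilon\le(1-\gamma)\pi$. With probability at least $1-\delta$, Algorithm 3 returns $\hat f$ with*

$$\operatorname{err}(\hat f)\le\nu+(1+\gamma)\,\pi\psi(\nu/\pi)+\varepsilon,$$

*and the number of queries it makes is*

$$O\!\left(\frac{\Lambda_\gamma\,\big(d+\ln\frac1\delta\big)}{\omega}+\frac{\sigma\ln^2(2/\varepsilon)}{\omega}\Big(d\ln\sigma+\ln\ln\frac4{\varepsilon\omega}+\ln\frac1\delta\Big)\right).$$

*The same bounds are attained without knowledge of $\mathcal D$, from a pool of size $\operatorname{poly}(d,1/\varepsilon,1/\delta,1/\omega)$.*

*Proof.* We allocate the failure probability as follows.

- The estimates for the $j$-th guess of EstRate share $\delta/(6j^2)$.
- The two estimates in step 6 receive $\delta/6$ each.
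- The remaining $O(\ln^2(2/\varepsilon))$ estimates share $\delta/3$.

Each family of sets is fixed before its queries are drawn, and has VC dimension $O(d)$. So with probability at least $1-\delta$, all estimates are accurate and the conclusions of Lemma 5.3 hold. We assume this event. In Claims 1–4, the constants in $O(\cdot)$ do not depend on $C_0$.

**Claim 1.** *Every call Isolate$(f,a')$ has $\operatorname{err}(f)=O(\nu+a')$.*

*Proof.* Let $f_i$ be the classifier after the $i$-th pass of step 2, with $f_0=\varnothing$. By Lemma 5.4,

$$\operatorname{err}(f_i)\le W(f_i)\le W(h^\circ)+5\cdot2^{-i}+4\cdot10^{-5}\mathcal D(T)\le5\nu^\circ+5\cdot2^{-i}+\tfrac1{25}\operatorname{err}(f_{i-1}).$$

By induction, $\operatorname{err}(f_i)\le6(\nu^\circ+2^{-i})$. This covers the calls in steps 2 and 3.

Suppose a reset occurs. If the first test failed, then $\mathcal D(f)\le a+10^5\operatorname{err}(f)$. If the second failed, then $G(f)<0.995\,\omega\mathcal D(f)$, so $\mathcal D(f)\le200\operatorname{err}(f)$. In both cases,

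$$\operatorname{err}(\varnothing)=\pi\le\mathcal D(f)+\operatorname{err}(f)=O(\nu+a).\qquad\square$$

From here on, $f,T,K$ denote their values after step 4. If there was a reset or $\kappa\le0.97$, Lemmas 5.3 and 5.4 give $k^*\in K$ with

$$\operatorname{err}(k^*)\le\nu+2a. \tag{6}$$

**Claim 2.** *We have $a\le\alpha\le\beta/C_0$, $\ \beta\le\rho=O(\pi)$, and $b=O(\kappa)$. Consequently*

$$\alpha=O\big(\varepsilon+\gamma\pi\psi(\kappa)\big)/C_0. \tag{7}$$

*Proof.* The bounds $a\le\alpha\le\beta/C_0$ and $\beta\le\rho$ follow from the definitions. Claim 1 gives $\mathcal D(T)=O(\nu+a)$, so $\beta-\varepsilon=O(\nu)$ for large $C_0$. Also $\rho\le\pi+\operatorname{err}(f)+\mathcal D(T)+\varepsilon=O(\pi)$.

If $\kappa>1/2$, then $b\le1<2\kappa$. Otherwise (6) gives $\rho\ge\mathcal D(k^*)\ge\pi-\nu-2a\ge\pi/4$, and again $b=O(\kappa)$. The growth condition on profiles now yields $\psi(b)=O(\psi(\kappa))$, which proves (7). □

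**Claim 3.** *If there was no reset and $\kappa>0.97$, the error bound holds.*

*Proof.* Both tests passed, so $G(f)\ge0.985\,w\mathcal D(f)\ge0.49\,\omega\mathcal D(f)$. Hence $\mathcal D(f)\le2.05\,\pi$, and (2) gives $\operatorname{err}(f)\le\pi+0.02\,\mathcal D(f)$. Every $k\in K$ therefore satisfies

$$\operatorname{err}(k)\le\operatorname{err}(f)+\mathcal D(T)\le\pi+0.03\,\mathcal D(f)\le1.07\,\pi\le\nu+0.1\,\pi .$$

By (3), $\psi(\kappa)\ge0.97^2/8>0.1$. □

**Claim 4.** *If there was a reset or $\kappa\le0.97$, the error bound holds.*

*Proof.* The estimates in step 7 satisfy

$$G(k)-g(k)=e_0+e(k),\qquad 0\le e_0\le2\omega\alpha\mathcal D(Z)/\beta,\qquad0\le e(k)\le2\omega\alpha, \tag{8}$$

where $e_0$ is the same for all $k$. In particular, $g\le\omega u$ and $\bar g\le\omega\pi$. By (2), (6) and (8),

$$\frac{\Gamma(\omega)}{\omega\pi}\ge1-\kappa-\xi,\qquad\text{where}\quad \xi=\frac{6\alpha+4\alpha\mathcal D(Z)/\beta}{\pi}=O(\alpha/\beta).$$

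We check that $\kappa+\xi<1$. If $\kappa\le0.97$, this follows from $\xi=O(1/C_0)$. After a reset we have $Z=\varnothing$, and (7) gives $\xi\pi=6\alpha<\varepsilon+\gamma\pi\le\pi-\nu$. So $\omega$ is plausible, and $\hat\kappa(\omega)\le\kappa+\xi$.

Let $F(x)=\min\{\pi\psi(x),16\beta x\}$. This function is nondecreasing, and $F(x)/x^L$ is nonincreasing. For $0\le x<y\le1$, Bernoulli's inequality gives

$$F(x)\ge(x/y)^LF(y)\ge F(y)-L(y-x)F(y)/y\ge F(y)-16L\beta(y-x).$$

Thus the Lipschitz constant of $F$ is of order $\beta$, however large $\pi$ is. This is why the coarse estimate of $G(Z)$ is enough. By Lemma 4.2,

$$\operatorname{Reg}_\omega(\hat f)/\omega\le F(\kappa+\xi)\le\pi\psi(\kappa)+16L\beta\xi=\pi\psi(\kappa)+O(\alpha).$$

The common error $e_0$ cancels when we compare $\hat f$ with $k^*$. So (2) and (8) give

$$\operatorname{err}(\hat f)\le\operatorname{err}(k^*)+\operatorname{Reg}_\omega(\hat f)/\omega+4\alpha\le\nu+\pi\psi(\kappa)+O(\alpha).$$

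By (7), the last term is at most $\varepsilon+\gamma\pi\psi(\kappa)$ for large $C_0$. □

It remains to count queries, with $C_0$ now fixed. By Lemma 5.2, Lemma 5.4(i) and Claim 1, every use of Lemma 5.1 before step 6 has $m=O(\sigma)$ and constant $t$. The costs of the guesses in EstRate are dominated by a geometric series that ends at some $v\ge\omega/3$. Together these give the second term of the bound.

Step 6 uses $m=2$ and $t=\alpha/\beta$, so it costs $O\big((\beta/\alpha)^2(d+\ln(1/\delta))/\omega\big)$. By Claim 2, there is a constant $C\ge1$ such that $\mu=\pi b/C\le\nu$. Using $\beta=\varepsilon+\rho b$, $\rho=O(\pi)$ and the monotonicity of $\psi$, we obtain

$$\frac\beta\alpha=O\!\left(1+\frac{\rho b}{\varepsilon+\gamma\rho\psi(b)}\right)=O\!\left(1+\frac{\pi b}{\varepsilon+\gamma\pi\psi(b)}\right)=O\!\left(1+\frac{\mu}{\varepsilon+\gamma\pi\psi(\mu/\pi)}\right).$$

Hence $(\beta/\alpha)^2=O(1+\Lambda_\gamma)$. The statement about unknown $\mathcal D$ is proved in Appendix B. ∎

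For $\gamma>0$ we have $\Lambda_1\le\Lambda_\gamma\le\Lambda_1/\gamma^2$. The next theorem therefore shows that the leading term is optimal for every admissible profile and every fixed $\gamma>0$.

**Theorem 5.6.** *Fix an admissible $\psi$ and parameters $d,\omega,\varepsilon$ and $\nu\le\pi\le\frac12$ with $\Lambda_1\ge10^4$. There is a class of VC dimension $d$, and a family of instances with rate $\omega$, best error at most $\nu$ and prior in $[\pi,1.2\pi]$, with the following properties. For every $\gamma\in[0,\frac12]$, the instances satisfy the hypotheses of Theorem 5.5. If a learner, on each of them, meets that theorem's error bound within $Q$ queries with probability at least $9/10$, then $Q\ge d\Lambda_1/(1000\,\omega)$.*

*Proof.* Let $\mu$ attain $\Lambda_1$. Put $E=\varepsilon+\pi\psi(\mu/\pi)$ and $\zeta=10E/\mu\le0.1$. By (3), $\mu^2/(8\pi)\le E\le\mu/100$. So $\mu\le0.08\,\pi$ and $\varepsilon\le\mu/100$.

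Let $\mathcal D$ be uniform on $[0,1]$. Take disjoint intervals $C$ of length $\pi$ and $F_1,\dots,F_d$ of length $2\mu/d$. Let $\mathcal H$ consist of the unions of $C$ with any of the $F_i$. For $\chi\in\{\pm1\}^d$, a label is positive with probability $1$ on $C$, $(1+\chi_i\zeta)/2$ on $F_i$, and $0$ elsewhere.

The best error is $\mu(1-\zeta)$, and the prior lies in $[\pi,1.2\pi]$. So the hypotheses of Theorem 5.5 hold, and the permitted excess error is at most $2E$.

Stop the learner after $Q$ queries. Let $e_i$ be the fraction of $F_i$ on which its output differs from the Bayes classifier. The excess error is at least $2\mu\zeta\cdot\frac1d\sum_ie_i$. Success therefore implies $\frac1d\sum_ie_i\le1/10$, and so $\mathbb E_\chi[\frac1d\sum_ie_i]\le1/5$.

Let $\chi^i$ be $\chi$ with its $i$-th sign flipped. Let $V_{\chi,i}$ be the total variation distance between the transcripts under $\chi$ and $\chi^i$. Then $\mathbb E_\chi e_i+\mathbb E_{\chi^i}e_i\ge1-V_{\chi,i}$, so the average of $V_{\chi,i}$ over $\chi$ and $i$ is at least $3/5$.

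Only queries in $F_i$ contribute to the KL divergence between these transcripts. Each contributes at most $(\omega\zeta)^2/(0.45^2\,\omega)\le5\omega\zeta^2$. By Pinsker's and Jensen's inequalities, the average of $V_{\chi,i}$ is at most $\sqrt{5\omega\zeta^2Q/(2d)}$. Hence $Q\ge0.144\,d/(\omega\zeta^2)\ge d\Lambda_1/(1000\,\omega)$. ∎

## 6 Conclusion and Open Problems

The guarantees (1) obey a dichotomy. If $\psi$ violates $(\star)$, no amount of PU data attains it. If $\psi$ satisfies $(\star)$, it is attained with leading term

$$O\!\left(\frac{\nu^2}{\varepsilon^2}\cdot\frac{d+\ln(1/\delta)}{\omega}\right),$$

which is the optimal leading term of ordinary agnostic active learning (Hanneke, 2025) divided by $\omega$.

With a fixed slack $\gamma>0$ and constant $\delta$, the optimal leading term is $\Theta(d\Lambda_1/\omega)$. For the quadratic profile of Corollary 4.4 this equals

$$\Theta\!\left(\frac d\omega\,\min\Big\{\frac{\nu^2}{\varepsilon^2},\ \frac\pi\varepsilon\Big\}\right).$$

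For the linear profile, $\Lambda_1$ is bounded. So if $\nu+\varepsilon\le0.99\pi$, error $1.53\,\nu+\varepsilon$ needs only $\tilde O(\mathfrak sd/\omega)$ queries. At $\nu=0$, either profile gives error $\varepsilon$ with $\tilde O(\theta d/\omega)$ queries. Compared with Mansouri et al. (2026), this removes a factor $\theta$ and the dependence on $1/\pi^2$, at the price of logarithmic factors.

Several questions remain. For $\gamma=0$, our upper and lower bounds match only when $\pi\psi(\nu/\pi)=O(\varepsilon)$, and we do not claim that the lower-order term is optimal. Our learner is also improper and not computationally efficient. Finally, distributions with heavy atoms, where an unanswered query cannot be repeated, are not covered.

## A Proof of Lemma 5.3

We have $\mathcal D(h^\circ)\ge\pi-\nu^\circ\ge\varepsilon/2$, so EstRate examines $h^\circ$. Let $m$ be the false-negative mass of $h^\circ$. The ratio of its false-positive mass to its true-positive mass is $(\nu^\circ-m)/(\pi-m)\le\nu^\circ/\pi<1$. So the largest true ratio $q=G(h)/\mathcal D(h)$ among the examined hypotheses satisfies

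$$\frac\omega2<\frac{\omega}{1+\nu^\circ/\pi}\le q\le\omega .$$

For each guess $v\ge\omega/3$, accuracy gives $|\hat q-q|\le2\cdot10^{-4}v$. One guess lies in $[\omega/3,2\omega/3)$. For that guess $q>3v/4$, so the algorithm stops there if it has not stopped earlier.

When it stops, $v\le2\hat q$, so $|\hat q-q|\le4\cdot10^{-4}\hat q$. Hence $0.999\,q\le w\le q$, and

$$1\le\frac\omega w\le\frac{1+\nu^\circ/\pi}{0.999}.$$

The right side is less than $2.003$. Since $\nu^\circ/\pi\le\kappa+1/C_0$, it is at most $1.98$ when $\kappa\le0.975$. ∎

## B Learning with an Unknown Marginal

Let $S$ consist of $N$ fresh pool examples. They are almost surely distinct, because $\mathcal D$ has no atoms. The uniform distribution on $S$, with its hidden labels, defines an instance whose marginal $\mathcal D_S$ is known to the learner. The analysis of Section 5 with known marginal does not use the absence of atoms, so it applies to this instance.

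We run Algorithm 3 on such empirical instances with parameters $\varepsilon/2$ and $\delta/2$, drawing with replacement. We use a new $S$ for each guess $v$ of EstRate, and one more for steps 2–7. The size of $S$ is polynomial in $d$, $1/\varepsilon$, $1/\delta$, and $1/v$ or $1/w$ respectively.

Let $\iota\le a$ be a sufficiently small constant multiple of $\varepsilon$. We choose the sizes so that the four properties below hold for the $j$-th set, except with probability $\delta/(4j^2)$.

1. **No point is drawn twice.** Every sampled region has $\mathcal D_S$-mass at least $a/2$. The number of draws is bounded in advance by some $Q$ that is polynomial in the same parameters and independent of $N$. So a repetition has probability at most $2Q^2/(aN)$. Until a repetition occurs, every coin is fresh, as Section 5 requires.

2. **Errors and distances are preserved.** The prior, the errors of all $h\in\mathcal H$, and the masses of all $h\oplus h'$ are within $\iota$ of their true values. This follows from Theorem 2.3.

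3. **The disagreement coefficient is preserved.** Fix an $\iota$-cover of $\mathcal H$ under $\mathcal D$ of size $(1/\iota)^{O(d)}$ (Haussler, 1995). For each $h'$ in the cover, the sets $\operatorname{DIS}(\mathcal B(h',r))$ are nested in $r$. By Theorem 2.3 and a union bound, all of them have $\mathcal D_S$-mass at most $\theta r+\iota$. By property 2, every empirical ball of radius $r$ lies in some $\mathcal B(h',r+2\iota)$. So its disagreement region has $\mathcal D_S$-mass at most $4\theta r$ whenever $r\ge a$. The analysis uses only such radii.

4. **The output generalizes.** Each addition to $T$ increases its mass by at least $a/2$. So each of the two output classifiers is computed by a Boolean circuit of size $\operatorname{poly}(1/\varepsilon)$ whose inputs are members of $\mathcal H$. This circuit defines the classifier on all of $\mathcal X$. By Sauer's lemma and a count of circuits, the class of all such classifiers has VC dimension $d\cdot\operatorname{poly}(1/\varepsilon)$. Their empirical and true errors therefore differ by at most $\iota$.

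By property 2, every empirical instance satisfies $\nu_S+\varepsilon/2\le(1-\gamma)\pi_S$, and the ratios $\nu_S/\pi_S$ of the different sets are within $0.005$ of each other. The proof of Lemma 5.3 applies guess by guess. It gives $w\le\omega\le2.003\,w$, and $\omega\le1.98\,w$ whenever the last set has $\nu_S/\pi_S\le0.97$. The proof of Theorem 5.5 needs nothing else from EstRate, so its conclusions hold for the last empirical instance.

The map $(\nu,\pi)\mapsto\pi\psi(\nu/\pi)$ is Lipschitz on $\{0\le\nu\le\pi\}$. Properties 2 and 4 therefore transfer the error bound to the true instance, with a loss of $O(\iota)\le\varepsilon/2$.

For the query bound, properties 2 and 3 show that $\sigma$ changes by at most a constant factor. In the empirical version of $\Lambda_\gamma$, values $\mu\le2\iota$ contribute $O(1)$. Any larger $\mu\le\nu_S$ satisfies $\mu/4\le\nu$ and $\pi_S\psi(\mu/\pi_S)\ge\frac\pi2\psi(\mu/(4\pi))$. So the empirical version is $O(1+\Lambda_\gamma)$.

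Finally, all guesses $v$ and the value $w$ are $\Omega(\omega)$, so the total pool size is $\operatorname{poly}(d,1/\varepsilon,1/\delta,1/\omega)$. ∎
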